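# Which Accuracy–Communication Curves Can Personalized Federated Learning Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning (PFL) ties local models to a global model through a quadratic penalty of strength $\lambda$. A larger $\lambda$ costs more communication and is expected to buy accuracy when the clients are similar. This expectation rests on upper bounds and on explicitly solvable models. We ask what the true error can do as $\lambda$ varies, for general smooth and strongly convex losses with condition number $\kappa$. Plotted against the communication cost, the error of the global model and the disagreement between clients satisfy one explicit inequality. For many clients with a common optimum, this inequality and two boundary conditions characterize the possible curves exactly. Even among identical clients, and at every sample size, collaboration can increase the error by a factor of order $\kappa$. With $m$ clients the error can double on the order of $\sqrt\kappa\log m$ separate times, and no more. The best tuning rule that tries $J$ values of $\lambda$ loses a factor $\Theta(1+\kappa/J^2)$.

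## 1. Introduction

Federated learning trains models on data that remain with many clients. In its personalized form, each client keeps a model of its own, and a parameter $\lambda$ sets how strongly these models are pulled together. The endpoints are purely local training ($\lambda=0$) and a single shared model ($\lambda=\infty$).

Yu, He, Sun, Xue and Li (2025) analyze both effects of this parameter. Their algorithm needs $O(t\log(1/\varepsilon))$ communication rounds, where
$$t=\kappa\,\frac{\lambda+\mu}{\lambda+L}\in[1,\kappa].\tag{1}$$
Under low heterogeneity, their bound on the statistical error improves as $\lambda$ grows. They conclude that accuracy trades off against communication, and they recommend raising $\lambda$ whenever progress stalls.

A decreasing upper bound does not show that the error decreases. We therefore ask: **which functions of the communication factor $t$ occur as the true error?** Our contributions are as follows.

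- **An exact characterization.** Every instance satisfies one inequality (Theorem 1). For many clients with a common optimum, it is also sufficient, given two boundary conditions (Theorem 2). In the variable $t$, the inequality contains no problem parameter at all.

- **Sharp limits on the harm from collaboration.** For clients with a common optimum, the error at $t$ is at most $t/4+2$ times that of local training, and the constant $1/4$ is optimal. The largest possible number of doublings of the error is $\Theta(\sqrt\kappa\log m)$ (Corollary 2). The excess risk can oscillate as well (Theorem 4).

- **The cost of tuning.** With $J$ adaptively chosen training runs, the optimal approximation ratio to the best $\lambda$ is $\Theta(1+\kappa/J^2)$ (Theorem 5). A constant ratio takes on the order of $\sqrt\kappa$ runs.

These results are consistent with the upper bounds of Yu et al. They determine how far an individual instance can depart from the monotone picture that those bounds suggest.

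## 2. Related Works

Algorithms and communication lower bounds for the penalized objective are due to Hanzely and Richtárik (2020), Dinh et al. (2020) and Hanzely et al. (2020). The first of these papers also shows that the distance between the local models decreases with $\lambda$. Worst-case statistical rates are given by Chen et al. (2023) and Yu et al. (2025). The error as a function of $\lambda$ has been computed for mean estimation (Liu et al., 2022) and for high-dimensional least squares (Cheng et al., 2023; Schnoor et al., 2026). Wang (2026) finds a sharp worst-case frontier between bias and conditioning, realized by two quadratic clients, and uses the same change of variable (1). We describe the set of all curves rather than its extreme values.

Non-monotone error is known in other settings. Empirical risk minimizers can get worse with more data (Loog et al., 2019). The peaks of a regression risk curve can be prescribed as the dimension grows (Chen et al., 2021). The cross-validation loss of ridge regression need not be quasiconvex (Stephenson et al., 2021), and a Tikhonov path can have infinite length (Bolte and Pauwels, 2022). To our knowledge, no necessary and sufficient description of the PFL curve was available. Our main tool is the interpolation theorem of Taylor, Hendrickx and Glineur (2017).

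**Notation.** We write $|\cdot|$ for a Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Tuples $W=(w_1,\dots,w_m)$ carry the inner product $\frac1m\sum_i\langle w_i,w_i'\rangle$. The projection $\Pi$ replaces each entry by the average, and $\Pi^\perp=I-\Pi$. The constants $c,C>0$, and those in $\asymp$ and $\Theta$, are absolute.

## 3. Preliminaries

We use the setting of Yu et al. with equal weights. Each of $m\ge2$ clients independently draws $n$ i.i.d. samples from a distribution $\mathcal D_i$. Client $i$ has empirical loss $L_i(w)=\frac1n\sum_j\ell(w,z_{ij})$ and population minimizer $w_\star^{(i)}\in\mathbb R^d$. These minimizers form the tuple $W_\star$ and lie within distance $R$ of their average. Fix $0<\mu<L$ and put $\kappa=L/\mu$.

**Assumption 1.** Each $\ell(\cdot,z)$ is $L$-smooth.

**Assumption 2.** Each $L_i$ is $\mu$-strongly convex.

**Assumption 3.** $\mathbb E_{z\sim\mathcal D_i}|\nabla\ell(w_\star^{(i)},z)|^2\le\rho^2$ for every $i$.

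An *instance* is a loss together with distributions that satisfy these assumptions. The clients are *identical* if all $\mathcal D_i$ coincide, which implies $R=0$.

The PFL problem is
$$\min_{w^{(g)},\,w^{(1)},\dots,w^{(m)}}\ \frac1m\sum_i\Big(L_i(w^{(i)})+\frac\lambda2|w^{(i)}-w^{(g)}|^2\Big).$$
The optimal global model is the average of the local ones, and we keep this convention at $\lambda=0$. With $F(W)=\frac1m\sum_iL_i(w_i)$, the local models are
$$W_t=\arg\min_W\ F(W)+\tfrac\lambda2|\Pi^\perp W|^2 .\tag{2}$$
We index them by the communication factor (1), so $W_1$ is LocalTrain and $W_\kappa$ is GlobalTrain. In our inner product, $F$ is $\mu$-strongly convex and $L$-smooth, and $\nabla F(W)=(\nabla L_i(w_i))_i$.

Define
$$V(W)=\Pi^\perp\big(W-\tfrac1L\nabla F(W)\big),\qquad \theta_t=\frac{L}{L+\lambda}=\frac{\kappa-t}{\kappa-1}.$$
Thus $V(W)$ is the disagreement between the clients after one local gradient step. For every $t\in[1,\kappa]$, the optimality condition of (2) gives
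$$\Pi^\perp W_t=\theta_tV(W_t),\qquad \nabla F(W_t)=-L(1-\theta_t)V(W_t).\tag{3}$$

The *profile* of an instance is the pair
$$b(t)=\|\Pi W_t-\Pi W_\star\|,\qquad s(t)=\|V(W_t)\|.$$
Here $b$ is the error of the global model and $s$ measures disagreement. The statistical error is $\mathcal E(t)=\|W_t-W_\star\|^2$. For identical clients, this is the mean squared error of each local model. When $R=0$, the profile determines it:
$$\mathcal E(t)=b(t)^2+\theta_t^2s(t)^2.\tag{4}$$

## 4. Analysis of the Error Curve

### 4.1 Effect of Personalization on the Global Model

Call a pair of continuous functions $b,s:[1,\kappa]\to[0,\infty)$ *admissible* if, for all $a,t\in[1,\kappa]$ in either order,
$$\big(b(t)-b(a)\big)^2\ \le\ \int_a^t\big(s(\tau)^2-s(t)^2\big)\,d\tau-a\big(s(t)-s(a)\big)^2.\tag{A}$$

**Theorem 1.** *The profile of every instance is admissible, for all $m,n,d,\rho$ and $R$.*

The next theorem gives the converse when either the heterogeneity or the noise is absent.

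**Theorem 2.** *Fix $n\ge1$.*

1. *Fix $\rho>0$. A pair $(b,s)$ is a uniform limit of profiles of instances with $R=0$ and $m\to\infty$, in arbitrary dimensions, if and only if it is admissible and*
$$b(\kappa)=0,\qquad s(\kappa)\le\frac{\rho}{L\sqrt n}.$$
*Identical clients suffice. With $m$ of them in dimension $D+1$, both functions can be matched within $2\kappa s(1)\big(m^{-1/2}+\sqrt{2/D}\big)$.*

2. *Fix $R\ge0$. A pair $(b,s)$ is the profile of an instance with $\rho=0$ if and only if it is admissible, $b(1)=0$ and $s(1)\le R$. Two clients in dimension two suffice.*

The proofs are in Appendices B.1 and B.2. Condition (A) forces $s$ to be nonincreasing, so the second term of (4) never grows with communication. The first term is almost unconstrained. For a Lipschitz function $b$, put
$$N(b)^2=\int_1^\kappa b'(t)^2\,dt+\operatorname*{ess\,sup}_t\ t\,b'(t)^2 .$$

**Corollary 1.** *If $(b,s)$ is admissible, then $b$ is Lipschitz and $N(b)\le s(1)$. Conversely, if $b\ge0$, $S>0$ and $N(b)\le cS$, then $(b,s)$ is admissible for some $s$ with $S/2\le s\le S$.*

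The proof is in Appendix B.3. Taking $S=\rho/(L\sqrt n)$, we see that many identical clients can have *any* global error curve that ends at zero and satisfies $N(b)\le cS$.

### 4.2 Effect of Personalization on the Local Models

Many clients are not needed for irregular behavior. Put
$$h=\frac{L+\mu}2,\qquad K=\frac{\kappa-1}{2\sqrt\kappa},\qquad r_t^2=\frac{\rho^2}{n}\Big(\frac1{mh^2}+\frac{1-1/m}{(h+\lambda)^2}\Big).$$
The function $r_t^2$ is the familiar error curve of mean estimation with curvature $h$. It decreases from $r_1^2$ to $r_\kappa^2=r_1^2/m$.

**Theorem 3.** *Let $m\ge2$, $n\ge1$, $D\ge1$ and $\rho>0$. Let $Y:[0,\infty)\to\mathbb R$ be $K$-Lipschitz with $Y(0)=0$. There is an instance with $m$ identical clients in dimension $D+1$ such that, for all $t$,*
$$\Big|\sqrt{\mathcal E(t)}-\sqrt{r_t^2+Y(r_t)^2}\Big|\le\kappa r_t\sqrt{2/D}.$$
*The same bound holds for $|s(t)-s^\circ(t)|$, where $s^\circ$ is a positive continuous function that does not depend on $Y$ or $D$.*

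The proof is in Appendix B.4. A dimension of order $\kappa^2$ makes the relative error a small constant, uniformly in $m$ and $n$.

A validation set measures loss rather than distance. Let $\mathcal X(t)$ be the expected excess population risk of a local model. It too can be prescribed, up to constants.

**Theorem 4.** *Let $\kappa\ge36$, $n\ge1$ and $\rho>0$. For every $\frac15$-Lipschitz function $\alpha:[1,2]\to[6/\sqrt\kappa,1]$, there is an instance with identical clients such that*
$$\frac{\alpha(t)}8\le\frac{n\sqrt{\mu L}}{\rho^2}\,\mathcal X(t)\le2\alpha(t)\qquad(1\le t\le2).$$

The proof is in Appendix B.5. For large $\kappa$, a linear $\alpha$ makes the excess risk grow by a factor $c\sqrt\kappa$. A sawtooth makes it double $c\sqrt\kappa$ times. Both happen while the communication factor merely doubles.

**Remark 1 (A monotone case).** Consider well-specified least squares with $R=0$ and a common noise variance. Given the design, let $H$ be the Hessian of $F$. The covariance of $W_t-W_\star$ is proportional to
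$$H^{-1/2}\big(I+\lambda H^{-1/2}\Pi^\perp H^{-1/2}\big)^{-2}H^{-1/2},$$
which is nonincreasing in $\lambda$. Experiments with this model therefore cannot show the effects above.

## 5. Communication–Accuracy Trade-off

In this section $R=0$, the case most favorable to collaboration. We take $\rho>0$ and $\kappa$ larger than an absolute constant, and we exclude the trivial case $\mathcal E\equiv0$. A *doubling* is an interval $[a,t]$ with $\mathcal E(t)\ge2\mathcal E(a)$.

**Corollary 2.** *The following hold for every $n\ge1$.*

1. *Every instance satisfies $\mathcal E(t)\le(t/4+2)\,\mathcal E(1)$. For each $t\le\sqrt\kappa$, some instance with identical clients has $\mathcal E(t)\ge(t/4-1)\,\mathcal E(1)$.*
2. *For every $m\ge2$, identical clients can have $\max_t\mathcal E(t)\ge c\kappa\max\{\mathcal E(1),\mathcal E(\kappa)\}$. Two identical clients can have $\mathcal E(\kappa)\ge c\kappa\,\mathcal E(1)$.*
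3. *Every instance has at most $C\sqrt\kappa\log m$ disjoint doublings. For every $m\ge2$, identical clients can have at least $c\sqrt\kappa\log m$.*

The proof is in Appendix C.1. An intermediate degree of personalization can thus be far worse than both endpoints, and raising $\lambda$ is not a safe default.

We next ask how hard it is to find a good $\lambda$. A *$J$-run rule* chooses $J$ values of $t$, adaptively and possibly at random. After each choice it is told $\sqrt{\mathcal E(t)}$ and $s(t)$ up to an adversarial relative error $\eta$, where $\eta\in(0,1/2]$ is fixed. It knows $m,n,\mu,L,\rho$ and has no other access to the instance. It then outputs some $\hat t$.

**Theorem 5.** *For all $m\ge2$, $n\ge1$ and $J\ge1$,*
$$\inf_{J\text{-run rules}}\ \sup_{\text{instances and readings}}\ \frac{\mathbb E\,\mathcal E(\hat t)}{\min_t\mathcal E(t)}\ \asymp\ 1+\frac{\kappa}{J^2}.$$
*The constants do not depend on $\eta$. A deterministic rule attains the upper bound, and the lower bound uses only identical clients.*

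The proof is in Appendix C.2. The optimal rule combines a grid that is uniform in $\sqrt t$ with a walk that starts from GlobalTrain. Any rule with $O(\log\kappa)$ runs, such as a doubling grid in $t$, can lose a factor of order $\kappa/\log^2\kappa$.

**Comparison with Existing Literature.** Table 1 lists what is known about the dependence of the error on $\lambda$.

| Work | Losses | Result |
|---|---|---|
| Liu et al. (2022) | mean estimation | closed form |
| Cheng et al. (2023); Schnoor et al. (2026) | least squares | high-dimensional formulas |
| Chen et al. (2023); Yu et al. (2025) | smooth, strongly convex | upper bounds, minimax rates |
| This paper | smooth, strongly convex | all many-client curves at $R=0$; sharp oscillation and tuning bounds |

*Table 1: Results on the statistical error as a function of the personalization degree.*

## 6. Conclusion

Under smoothness and strong convexity, more communication always brings the local models closer together. It need not bring their common center closer to the truth, and inequality (A) says how that center can move.

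The exact characterization covers the many-client limit with $R=0$ and the noiseless case. For fixed $m$ with noise, we obtain a large explicit family of curves and bounds that are sharp in order. Our losses are built by interpolation and depend on $n$, so the results concern what Assumptions 1–3 permit. An exact description with both noise and heterogeneity remains open.

## Appendix A. Useful Lemmas

For triples $p=(w,g,f)$ and $p'=(w',g',f')$ consisting of a point, a gradient and a value, define
$$G(p,p')=f-f'-\langle g',w-w'\rangle-\frac\mu2|w-w'|^2-\frac{|g-g'-\mu(w-w')|^2}{2(L-\mu)}.$$

**Lemma 1** (Taylor et al., 2017, Theorem 4). *Consider a family of triples in a Euclidean space. There is a $\mu$-strongly convex, $L$-smooth function $\phi$ with $\phi(w)=f$ and $\nabla\phi(w)=g$ for every triple if and only if $G(p,p')\ge0$ for every ordered pair.*

The cited theorem treats finite families, and the general case follows by compactness. By Arzelà–Ascoli, the functions of this class that match one fixed triple form a compact set in $C^1_{\rm loc}$. Each further triple imposes a closed condition, so the finite intersection property applies.

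Put $P=Lw-g$, $Q=g-\mu w$ and $\Psi=(L-\mu)(f-\frac\mu2|w|^2)-\frac12|Q|^2$. Since $(L-\mu)w=P+Q$, expansion gives
$$(L-\mu)\,G(p,p')=\Psi-\Psi'-\langle Q',P-P'\rangle.\tag{5}$$

Let $T\subseteq[1,\kappa]$. For $t\in T$, let $\gamma_t$ and $v_t$ lie in two fixed orthogonal subspaces, and let $U_t\in\mathbb R$. Define
$$\Sigma(t,a)=U_t-U_a-(t-a)|v_t|^2-a|v_t-v_a|^2-|\gamma_t-\gamma_a|^2 .$$
Call this family a *chain* if $\Sigma(t,a)\ge0$ for all $a,t\in T$. Associate with it the triples $p_t=(w_t,g_t,f_t)$, where
$$w_t=\gamma_t+\theta_tv_t,\qquad g_t=-L(1-\theta_t)v_t,\qquad f_t=\frac{\mu L\,U_t}{2(L-\mu)}-\frac L2\theta_t(1-\theta_t)|v_t|^2.\tag{6}$$

**Lemma 2.** $\displaystyle G(p_t,p_a)=\frac{\mu L}{2(L-\mu)}\,\Sigma(t,a)$.

*Proof.* We have $L(1-\theta_t)+\mu\theta_t=\mu t$ and $(L-\mu)\theta_t=L-\mu t$. Hence
$$P_t=L(\gamma_t+v_t),\qquad Q_t=-\mu(\gamma_t+tv_t),\qquad \Psi_t=\tfrac{\mu L}2\big(U_t-|\gamma_t|^2-t|v_t|^2\big).$$
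The right side of (5) is therefore $\mu L/2$ times
$$U_t-U_a-t|v_t|^2-a|v_a|^2+2a\langle v_a,v_t\rangle-|\gamma_t-\gamma_a|^2,\tag{7}$$
and this expression equals $\Sigma(t,a)$. ∎

**Lemma 3.** *In a chain, $|v_t|$ is nonincreasing and $t|v_t|$ is nondecreasing. For $a<t$,*
$$|\gamma_t-\gamma_a|^2\le\langle v_a-v_t,\ tv_t-av_a\rangle,\tag{8}$$
$$|v_t-v_a|\le\frac{t-a}t|v_a|,\qquad|\gamma_t-\gamma_a|\le\frac{t-a}{2\sqrt t}|v_a|.\tag{9}$$
*If $T=[1,\kappa]$, then $U_t-U_a=\int_a^t|v_\tau|^2d\tau$.*

*Proof.* The inequalities $\Sigma(t,a)\ge0$ and $\Sigma(a,t)\ge0$ imply
$$(t-a)|v_t|^2\le U_t-U_a\le(t-a)|v_a|^2.$$
This gives the monotonicity of $|v_t|$ and, by Riemann sums, the integral formula.

Adding the same two inequalities in the form (7) gives (8). With $\delta=v_a-v_t$, the right side of (8) is $(t-a)\langle\delta,v_a\rangle-t|\delta|^2$. Its nonnegativity gives the first bound in (9), and hence $t|v_t|\ge a|v_a|$. Maximizing it over $\delta$ gives the second bound. ∎

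The next lemma turns a chain into an instance with identical clients. Each client's sample selects a random direction, and the client follows a copy of the chain in that direction.

**Lemma 4.** *Consider a chain with $\gamma_t\in\mathbb R$, $v_t\in\mathbb R^q$, $\{1,\kappa\}\subseteq T$ and $\gamma_\kappa=0$. Suppose that*
$$\langle\kappa v_\kappa-av_a,\ v_t-v_\kappa\rangle\ge0\qquad(a,t\in T).\tag{10}$$
*Put $u_t=\theta_tv_t$, $\phi_t=f_t-f_\kappa-\langle g_\kappa,u_t\rangle$ and $\delta=\kappa|v_1|(m^{-1/2}+\sqrt{2/D})$. For all $m,n,D$, there is an instance with identical clients in dimension $qD+1$, with $\rho=\sqrt n\,L|v_\kappa|$, such that for $t\in T$,*
$$\big|b(t)-|\gamma_t|\big|\le2\delta,\qquad\big|s(t)-|v_t|\big|\le2\delta,\qquad\big|\sqrt{\mathcal X(t)}-\sqrt{\phi_t}\big|\le\sqrt{L/2}\;\delta .$$

*Proof.* **The loss.** For $t\in T$ and unit vectors $e\in\mathbb R^D$, consider the triples
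$$p_{t,e}=\big((e\otimes u_t,\gamma_t),\ (e\otimes(g_t-g_\kappa),0),\ \phi_t\big).$$
Subtracting an affine function does not change $G$. Hence $G(p_{t,e},p_{a,e})=G(p_t,p_a)\ge0$ by Lemma 2. In (5) for the pair $(p_{t,e},p_{a,e'})$, the only term that depends on the directions is
$$-\mu L\,\langle e,e'\rangle\,\langle\kappa v_\kappa-av_a,\ v_t-v_\kappa\rangle .$$
By (10), this term is smallest when $e=e'$. Lemma 1 therefore provides a function $\phi$ that interpolates all the $p_{t,e}$. Since $p_{\kappa,e}=(0,0,0)$, it has minimum value $0$ at the origin.

Let every client draw $z\sim N(0,\frac nDI_D)$, and set
$$\ell\big((x,y),z\big)=\phi(x,y)+\langle z\otimes g_\kappa,x\rangle .$$
The population loss is $\phi$, so $W_\star=0$. Assumptions 1–3 hold with $\rho^2=n|g_\kappa|^2=nL^2|v_\kappa|^2$.

**The solution.** Let $\bar z_i\sim N(0,I_D/D)$ be the sample mean of client $i$. Put $e_i=\bar z_i/|\bar z_i|$ and $\bar e=\frac1m\sum_ie_i$. Then $\|\bar e\|=m^{-1/2}$ and
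$$\mathbb E|\bar z_i-e_i|^2\le\mathbb E(|\bar z_i|^2-1)^2=2/D.$$
Take the candidate $W^\circ_i=(e_i\otimes u_t,\gamma_t)$. For $t<\kappa$ we have $\lambda u_t=-g_t$. The gradient of the objective (2) at $W^\circ$ thus has entries
$$\big(\bar e\otimes g_t+(\bar z_i-e_i)\otimes g_\kappa,\ 0\big).$$
By Lemma 3, $|g_t|\le(Lt/\kappa)|v_t|\le L|v_\kappa|\le L|v_1|$. Strong convexity now gives $\|W_t-W^\circ\|\le\delta$. For $t=\kappa$ we have $W^\circ=0$, where the pooled gradient has root mean square $|g_\kappa|/\sqrt m$. The same bound follows.

**The three curves.** At the candidate,
$$\|\Pi W^\circ\|^2=\gamma_t^2+\frac{|u_t|^2}m,\qquad V(W^\circ)=\Pi^\perp\big(e_i\otimes v_t+(\bar z_i-e_i)\otimes v_\kappa,\ 0\big)_i,\qquad\phi(W_i^\circ)=\phi_t .$$
So $\|\Pi W^\circ\|$ and $\|V(W^\circ)\|$ are within $\delta$ of $|\gamma_t|$ and $|v_t|$, respectively. The maps $\Pi$ and $V$ are 1-Lipschitz, the latter because a gradient step of size $1/L$ is nonexpansive. Finally, $|\nabla\phi|^2\le2L\phi$ shows that $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz. ∎

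We will use one explicit disagreement curve. For $x>0$ and $s(t)=(1+x)/(t+x)$, direct integration gives
$$\int_a^t\big(s(\tau)^2-s(t)^2\big)d\tau-a\big(s(t)-s(a)\big)^2=x\big(s(t)-s(a)\big)^2.\tag{11}$$

## Appendix B. Proofs for Section 4

Write $\xi=\nabla F(W_\star)$. Its entries are independent and centered, so
$$\|\xi\|\le\rho/\sqrt n,\qquad\|\Pi\xi\|=\|\xi\|/\sqrt m.\tag{12}$$

### B.1 Proof of Theorem 1

Fix the data, and put $\gamma_t=\Pi W_t$ and $v_t=V(W_t)$. By (3), the triples $(W_t,\nabla F(W_t),F(W_t))$ have the form (6) for suitable numbers $U_t$. By Lemmas 1 and 2, $(\gamma_t,v_t,U_t)$ is a chain. Lemma 3 then gives
$$|\gamma_t-\gamma_a|^2+a|v_t-v_a|^2\le\int_a^t\big(|v_\tau|^2-|v_t|^2\big)d\tau .$$
We have $\|W_1-W_\star\|\le\|\xi\|/\mu<\infty$. By (9), all terms are therefore integrable, and $b,s$ are Lipschitz. Take expectations and use $\|\gamma_t-\gamma_a\|\ge|b(t)-b(a)|$ and $\|v_t-v_a\|\ge|s(t)-s(a)|$. ∎

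### B.2 Proof of Theorem 2

An admissible pair defines a scalar chain through $\gamma_t=b(t)$, $v_t=s(t)$ and $U_t=\int_1^ts^2$.

*Part 1.* Admissibility is preserved by uniform limits. If $R=0$, then strong convexity, smoothness and (12) give
$$b(\kappa)\le\frac{\rho}{\mu\sqrt{mn}},\qquad s(\kappa)=\frac{\|\nabla F(W_\kappa)\|}L\le\frac\rho{L\sqrt n}+b(\kappa).$$
Letting $m\to\infty$ proves necessity. For sufficiency, both factors in (10) are nonnegative by Lemma 3. So Lemma 4 applies with $q=1$, and its instance has noise level $\sqrt nLs(\kappa)\le\rho$.

*Part 2.* If $\rho=0$, then $W_1=W_\star$, which gives $b(1)=0$ and $s(1)\le R$.

Conversely, let $\Phi(x,y)$ interpolate the triples (6) of the scalar chain, with $v_t$ on the $x$-axis and $\gamma_t$ on the $y$-axis. Give two clients the deterministic losses $\Phi(x,y)$ and $\Phi(-x,y)$. The points $(\pm\theta_ts(t),b(t))$ satisfy the optimality condition of (2), and the true models are $(\pm s(1),0)$. The profile is exactly $(b,s)$. ∎

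### B.3 Proof of Corollary 1

By (9), an admissible pair is Lipschitz. Dividing (8) by $(t-a)^2$ and letting $a\to t$ gives, almost everywhere,
$$b'^2\le-s'(s+ts')\le\min\{-ss',\ s^2/(4t)\}.$$
Hence $N(b)^2\le s(1)^2/2+s(1)^2/4$.

For the converse, let $M(\tau)$ be the supremum of the averages of $|b'|$ over subintervals of $[1,\kappa]$ that contain $\tau$. The Hardy–Littlewood maximal inequality gives $\int M^2\le C\int b'^2$. Averaging the bound $|b'(t)|\le N(b)/\sqrt t$ gives $M(\tau)\le2N(b)/\sqrt\tau$. Define
$$s(t)=S-\frac4S\int_1^tM^2 .$$
If $c$ is small enough, then $s\ge S/2$ and $(ts)'=s-4tM^2/S\ge S/4$.

Differentiating in $t$ shows that the right side of (A) equals
$$2\int_a^t\big(-s'(\tau)\big)\big(\tau s(\tau)-as(a)\big)\,d\tau .$$
For either order of $a$ and $t$, this is at least the integral of $2M(\tau)^2|\tau-a|$ over the interval between them. On that interval $M\ge|b(t)-b(a)|/|t-a|$, and (A) follows. ∎

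### B.4 Proof of Theorem 3

For $x\in\mathbb R^D$, put $y=Y(|x|)$ and consider the triple $\big((x,y),(hx,0),\frac h2|x|^2\big)$. For two such triples,
$$G=\frac{(h-\mu)(L-h)|x-x'|^2-\mu L(y-y')^2}{2(L-\mu)}\ge0,$$
because $(h-\mu)(L-h)=\mu LK^2$. Let $\phi$ interpolate them. Its minimizer is the origin. Take
$$\ell\big((x,y),z\big)=\phi(x,y)-\langle z,x\rangle,\qquad z\sim N(0,\rho^2I_D/D).$$

Let $\bar z_i$ be the sample mean of client $i$, and let $\bar z$ be the average of these means. Define the candidate $W_i^\circ=(x_i,y_i)$ by
$$x_i=\frac{\bar z}h+\frac{\bar z_i-\bar z}{h+\lambda},\qquad y_i=Y(|x_i|).$$
Since $x_i\sim N(0,r_t^2I_D/D)$, we have $\|y_i-Y(r_t)\|\le\beta:=Kr_t\sqrt{2/D}$. So $\|W^\circ\|$ is within $\beta$ of $\sqrt{r_t^2+Y(r_t)^2}$, and $\zeta=\Pi^\perp(0,y_i)_i$ satisfies $\|\zeta\|\le\beta$. Moreover,
$$\nabla L_i(W_i^\circ)=\Big(-\frac{\lambda}{h+\lambda}(\bar z_i-\bar z),\ 0\Big).$$

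Put $\Delta=W_t-W^\circ$ and $\Gamma=\nabla F(W_t)-\nabla F(W^\circ)$. If $\lambda=0$, then $\Delta=0$. For $0<\lambda\le\infty$, the optimality condition gives $\Pi\Gamma=0$ and $\Pi^\perp\Delta=-\zeta-\Gamma/\lambda$. Hence $\langle\Gamma,\Delta\rangle\le|\Gamma||\zeta|$. Strong convexity and cocoercivity give
$$\langle\Gamma,\Delta\rangle\ge\max\{\mu|\Delta|^2,|\Gamma|^2/L\}\ge|\Gamma||\Delta|/\sqrt\kappa .$$
Thus $|\Delta|\le\sqrt\kappa|\zeta|$. The first claim follows because $(1+\sqrt\kappa)K\le\kappa$.

Finally, $\|V(W^\circ)\|$ is within $\|\zeta\|$ of
$$s^\circ(t)=\rho\sqrt{\frac{1-1/m}n}\cdot\frac{1+\lambda/L}{h+\lambda}.$$
Since $V$ is 1-Lipschitz, the second claim follows in the same way. ∎

### B.5 Proof of Theorem 4

A chain remains a chain when $(\gamma,v,U)$ is replaced by $(k\gamma,kv,k^2U)$. It is therefore enough to treat $\rho^2=n\mu L$.

Take $T=[1,2]\cup\{\kappa\}$ and $\gamma\equiv0$. For $t\in[1,2]$, put $\sigma_t=2/(t+1)\in[2/3,1]$ and
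$$v_t=\sigma_t\big(\cos\alpha(t),\sin\alpha(t)\big),\qquad U_t=4-2\sigma_t .$$
Put $v_\kappa=(0,\kappa^{-1/2})$ and $U_\kappa=5$. Note that $t\sigma_t=2-\sigma_t$ and $U_t'=\sigma_t^2$. Let $A_t=\kappa\langle v_\kappa,v_t\rangle$. Since $\sin\alpha\ge5\alpha/6$ on $[0,1]$,
$$\tfrac{10}3\le\tfrac59\sqrt\kappa\,\alpha(t)\le A_t\le\sqrt\kappa\,\alpha(t).$$

We check that this is a chain. For $a,t\in[1,2]$, identity (11) with $x=1$ gives
$$\Sigma(t,a)=(\sigma_t-\sigma_a)^2-2a\sigma_a\sigma_t\big(1-\cos(\alpha(t)-\alpha(a))\big)\ge\sigma_a\sigma_t(t-a)^2\Big(\frac19-\frac2{25}\Big)\ge0 .$$
Formula (7) gives
$$\Sigma(\kappa,a)=\sigma_a^2+2a\langle v_a,v_\kappa\rangle\ge0,\qquad\Sigma(t,\kappa)=\sigma_t^2-4\sigma_t-2+2A_t\ge2A_t-5\ge A_t/2 .$$
The left side of (10) vanishes if $a$ or $t$ equals $\kappa$. Otherwise it is at least $A_t-1-4/3>0$. So Lemma 4 applies, with $\rho^2=nL^2/\kappa=n\mu L$.

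It remains to estimate $\phi_t$. Lemma 2 gives $\phi_t\ge G(p_t,p_\kappa)\ge\mu A_t/4$. Convexity of $\phi$ gives $\phi_t\le\langle g_t-g_\kappa,u_t\rangle\le\mu A_t$. Hence
$$\tfrac5{36}\sqrt{\mu L}\,\alpha(t)\le\phi_t\le\sqrt{\mu L}\,\alpha(t).$$
Taking $m$ and $D$ large in Lemma 4 completes the proof. ∎

## Appendix C. Proofs for Section 5

Write $\varepsilon(t)=\sqrt{\mathcal E(t)}$.

**Lemma 5.** *Let $R=0$ and $\kappa\ge2$. For $a\le t$,*
$$|\varepsilon(t)-\varepsilon(a)|\le\frac{4(t-a)}{\sqrt t}s(a),\qquad s(t)\le\min\{\theta_t^{-1},2\sqrt m\}\,\varepsilon(t),\qquad\mathcal E(\kappa)\le(1+K^2)\,\mathcal E(t).$$
*If $\mathcal E$ vanishes anywhere, it vanishes everywhere.*

*Proof.* Use the chain of Appendix B.1, in which $W_t=\gamma_t+\theta_tv_t$. By (9),
$$|W_t-W_a|\le(t-a)|v_a|\Big(\frac1{2\sqrt t}+\frac1t+\frac1{\kappa-1}\Big)\le\frac{4(t-a)}{\sqrt t}|v_a| .$$
This gives the first bound.

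The inequality $\theta_ts(t)\le\varepsilon(t)$ follows from (4). Since $\Pi\nabla F(W_t)=0$, smoothness gives $\|\Pi\xi\|\le L\varepsilon(t)$, and (12) gives $\|\xi\|\le\sqrt mL\varepsilon(t)$. As $V(W_\star)=-\Pi^\perp\xi/L$ and $V$ is 1-Lipschitz, we obtain $s(t)\le(1+\sqrt m)\varepsilon(t)$. If $\varepsilon(t)=0$, then $\xi=0$, and $W_\star$ solves (2) for every $\lambda$.

Finally, (9) gives $b(\kappa)\le b(t)+K\theta_ts(t)$. Apply Cauchy–Schwarz and (4). ∎

### C.1 Proof of Corollary 2

*Part 1.* By Lemma 3, $b(t)\le b(1)+\frac{t-1}{2\sqrt t}s(1)$ and $s(t)\le s(1)$. Cauchy–Schwarz and (4) give
$$\mathcal E(t)\le\Big(2+\frac{(t-1)^2}{4t}\Big)\mathcal E(1)\le\Big(2+\frac t4\Big)\mathcal E(1).$$

For the lower bound, fix $t_0\le\sqrt\kappa$ and take
$$s(t)=\frac{1+t_0}{t+t_0},\qquad b(t)=\sqrt{t_0}\,\min\{1-s(t),\ s(t)-s(\kappa)\}.$$
This pair is admissible by (11), and $b(1)=b(\kappa)=0$. The condition $t_0^2\le\kappa$ gives $s(\kappa)\le1/t_0$, so the first term attains the minimum at $t_0$. Hence
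$$b(t_0)^2=\frac{(t_0-1)^2}{4t_0}>\frac{t_0}4-\frac12,\qquad b(1)^2+s(1)^2=1.$$
Rescale the pair to meet the noise constraint and apply Theorem 2.

*Part 2.* Apply Theorem 3 with $D$ large and $Y(r)=K\operatorname{dist}(r,\{0,r_\kappa,r_1\})$. This function vanishes at both endpoints, and at the midpoint it equals $K(r_1-r_\kappa)/2\ge Kr_1/7$. For the second claim, take $m=2$ and $Y(r)=K\operatorname{dist}(r,\{0,r_1\})$, so that $Y(r_\kappa)\ge Kr_1/4$. Both claims follow from $K^2\ge\kappa/16$.

*Part 3.* By Lemma 5, $|(\log\varepsilon)'|\le4t^{-1/2}\min\{\theta_t^{-1},2\sqrt m\}$ almost everywhere. The integral of this bound over $\{\theta_t\ge1/2\}$ is at most $16\sqrt\kappa$. On the remaining range $t\ge\kappa/2$, and the integral is at most
$$4\sqrt{2\kappa}\int_0^{1/2}\min\{\theta^{-1},2\sqrt m\}\,d\theta=4\sqrt{2\kappa}\,\big(1+\tfrac12\log m\big).$$
Each doubling uses at least $\frac12\log2$ of this total variation, which proves the upper bound.

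For the lower bound, put $\omega=K/4$, which is at least $7$ for large $\kappa$. The function $Y(r)=2r\sin(\omega\log r)$ has Lipschitz constant $2\sqrt{1+\omega^2}\le K$. As $t$ increases, the phase $\omega\log r_t$ decreases through an interval of length $\frac\omega2\log m$. Whenever it falls from a multiple of $\pi$ by $\pi/2$, the quantity $r_t^2+Y(r_t)^2$ is multiplied by $5e^{-\pi/\omega}>3$. This happens on at least $\omega\log m/(2\pi)-2$ disjoint intervals. Apply Theorem 3 with $D$ large. ∎

### C.2 Proof of Theorem 5

We combine the estimates above with two classical ideas from Lipschitz optimization: a sweep with adaptive steps (Evtushenko, 1971) and a hidden valley (Nemirovski and Yudin, 1983).

**Upper bound.** For $J=1$, output $\kappa$ and use Lemma 5. Otherwise put $I=\lfloor J/2\rfloor$. Run the two searches below and output the queried point with the smallest reading of $\varepsilon$. This final choice loses a factor of at most $3$ in $\varepsilon$. Let $t^*$ minimize $\varepsilon$, with value $\varepsilon^*$.

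*First search.* Query the points with $\sqrt t=1+j(\sqrt\kappa-1)/I$ for $j=1,\dots,I$. Suppose that $\theta_{t^*}\ge1/2$, so that $s(t^*)\le2\varepsilon^*$. The first grid point $t\ge t^*$ satisfies $(t-t^*)/\sqrt t\le2\sqrt\kappa/I$. By Lemma 5,
$$\varepsilon(t)\le(1+16\sqrt\kappa/I)\,\varepsilon^*.$$

*Second search.* This handles the case $\theta_{t^*}\le1/2$. Write $S=s(\kappa)$. If $S=0$, then Lemmas 3 and 5 show that $\varepsilon$ is constant, so assume $S>0$. On the range $\theta\le1/2$, Lemma 3 gives $S\le s\le2S$. As a function of $\theta$ on this range, $\varepsilon$ is therefore $12\sqrt\kappa S$-Lipschitz and satisfies $\varepsilon\ge\theta S$.

Start at $\vartheta_1=0$, which is GlobalTrain and supplies a reading $\hat S$. For $j=1,\dots,I$, query $\theta=\vartheta_j$, obtain a reading $\hat\varepsilon_j$ of the true value $\varepsilon_j$, and set
$$\vartheta_{j+1}=\min\Big\{\frac12,\ \vartheta_j+\frac{\hat\varepsilon_j}{100\sqrt\kappa\,\hat S}\Big\}.$$
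The ratio $\hat\varepsilon_j/\hat S$ is within a factor $3$ of $\varepsilon_j/S$. The Lipschitz bound thus gives $\varepsilon\ge\varepsilon_j/2$ on $[\vartheta_j,\vartheta_{j+1}]$. If $\theta_{t^*}\le\vartheta_{I+1}$, then some $\varepsilon_j\le2\varepsilon^*$. Otherwise no step was truncated, and
$$\varepsilon^*\ge S\vartheta_{I+1}\ge\frac{I}{300\sqrt\kappa}\min_j\varepsilon_j .$$

In every case, some queried point has $\varepsilon\le C(1+\sqrt\kappa/J)\varepsilon^*$.

**Lower bound.** The range of $r_t$ contains $[r_\kappa,1.4\,r_\kappa]$. Divide this interval into $2(J+1)$ equal open cells, with midpoints $c_k$ and half-width $\beta=r_\kappa/(10(J+1))$. Define the $K$-Lipschitz functions
$$Y_0(r)=K\min\{r,\beta\},\qquad Y_k(r)=\min\{Y_0(r),\,K|r-c_k|\}.$$
They vanish at $0$, and $Y_k=Y_0$ outside cell $k$.

Run any rule on the readings $\sqrt{r_t^2+Y_0(r_t)^2}$ and $s^\circ(t)$. Its queries and its output meet at most $J+1$ cells. Hence some cell $k$ is avoided with probability at least $1/2$.

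Take the instance of Theorem 3 for $Y_k$, with $D$ so large that both approximations in that theorem have relative error at most $\eta$. On this instance, the readings above are legitimate answers to every query outside cell $k$. With probability at least $1/2$, the rule therefore outputs a point outside that cell. At such a point
$$\mathcal E(\hat t)\ge c(r_\kappa^2+K^2\beta^2).$$
At the value of $t$ with $r_t=c_k$, we have $\mathcal E(t)\le Cr_\kappa^2$. The expected ratio is thus at least $c(1+\kappa/J^2)$. ∎
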